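\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}

\title{The Simulation Cost of Optimal Control Limits\\ in Monotone Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
We consider Markov decision processes with a finite partially ordered state space, $K+1$ ordered actions, rewards in $[0,1]$, and discount factor $\lambda$. We impose the classical monotonicity and increasing-difference conditions under which a control limit policy is optimal. The model is available only through a simulator that can be started at any state. We show that $\Ot(wK(1-\lambda)^{-9}\eps^{-2})$ simulated transitions suffice to find a control limit policy that is $\eps$-optimal from every state, where $w$ is the width of the order. The number of states enters only through logarithms. For $\lambda\ge1/2$, small $\eps$, and every order with a comparable pair of states, $\Omega(wK(1-\lambda)^{-3}\eps^{-2})$ transitions are necessary. Thus, for a fixed discount factor, the cost is determined up to logarithms by the number $wK$ of control limits. The policy can be cheaper to find than its value function, whose tabulation can require order $\eps^{-3}$ transitions when $w=K=1$. We give applications to organ acceptance and tandem queues.

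\section{INTRODUCTION}
A patient with a living donor must repeatedly choose between having the transplant and waiting. Under suitable conditions the best rule is a control limit: wait until health has deteriorated to a fixed level (Alagoz et al.\ 2004). Ren, Fu, and Marcus (2026) treat a continuous health state and derive a smoothed perturbation analysis (SPA) estimator for the derivative of the expected reward with respect to the limit. Their aim is to locate the limit by simulation when the state space is too large for dynamic programming. They leave open the optimization itself, as well as the case of organ offers that change over time. Behind this program lies a question about any Markov decision process (MDP) known to have optimal control limits. Is the simulation effort needed to find them governed by the number of states, or by the number of limits?

The standard sufficient conditions for such a policy are stochastic monotonicity and increasing differences (Serfozo 1976; Puterman 1994, Sections 4.7 and 6.11). Without structure, the minimax cost of solving an MDP with $n$ states and $K+1$ actions is of order $nKT^3\eps^{-2}$ up to logarithms, where $T=1/(1-\lambda)$ (Azar et al.\ 2013; Li et al.\ 2024). Belomestny (2026) studies the cost of estimating the value at one state of a continuous model. Learning algorithms that exploit monotonicity or thresholds, such as those of Jiang and Powell (2015) and Roy et al.\ (2022), have asymptotic guarantees. Bhandari and Russo (2024) prove global optimality results for policy gradients when the policy class is closed under policy improvement or the horizon is finite. B\"auerle and D\"ottling (2026) give finite-sample guarantees for the thresholds of a finite-horizon storage model. Closest to our work, Halman et al.\ (2014) and Halman (2020) solve scalar monotone dynamic programs in time polylogarithmic in $n$. They store each value function at a number of breakpoints that grows like $1/\eps$. To our knowledge, the minimax simulation cost under the classical conditions has not been determined, even for a scalar state.

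We determine this cost, up to logarithms and a power of $T$, for finite partial orders. The relevant parameter is the \emph{width} $w$, the largest number of pairwise incomparable states. Under the classical conditions, $\Ot(wKT^9\eps^{-2})$ transitions suffice to find a policy that is $\eps$-optimal from every state. Order $wKT^3\eps^{-2}$ is necessary when $\lambda\ge1/2$, $\eps\le T/(20(K+1))$, and some two states are comparable. A scalar health state therefore costs only logarithmic factors, and this remains true for a continuous state with Lipschitz data. On a $d$-dimensional grid, the structure removes exactly one dimension from the curse of dimensionality.

The difficulty is that the optimal rate cannot be reached by tabulating values (Theorem~\ref{th:sep}). If one stores only policies, their values need not be monotone, and an error bound can be multiplied by a constant at every stage. We store approximate \emph{differences} between action values, and only where the actions are nearly tied. With entropy smoothing, errors in these differences have a second-order effect on the values, which stops the amplification. Several ingredients are borrowed. Backward induction with simulated continuation is policy search by dynamic programming (Bagnell et al.\ 2003). The second-order effect of entropy smoothing was used for planning by Grill et al.\ (2019). The first step of Lemma~\ref{lem:search} is the classical divide-and-conquer search for row maxima (see Aggarwal et al.\ 1987).

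Section~\ref{sec:set} describes the model, and Section~\ref{sec:cl} gives the structural assumptions. Section~\ref{sec:alg} develops and analyzes the algorithm. Lower bounds are proved in Section~\ref{sec:low}. Section~\ref{sec:ex} treats two examples, and Section~\ref{sec:sum} lists open questions.

\section{PROBLEM SETTING}\label{sec:set}
The \emph{state space} $S$ is a known finite set with a partial order $\le$, in which larger states are worse. The \emph{actions} are $0,1,\dots,K$, where $K\ge1$. Action $a$ in state $x$ earns an expected \emph{reward} $g_a(x)$, and the next state has law $P_a(\cdot|x)$. We write $P_au(x)$ for the expectation of a function $u$ under this law. The discount factor is $\lambda\in(0,1)$, and $T=1/(1-\lambda)$.

Neither $g$ nor $P$ needs to be known. A \emph{call} to the simulator at $(x,a)$ returns a reward in $[0,1]$ with mean $g_a(x)$ and a next state with law $P_a(\cdot|x)$, independently of earlier calls. Calls may be made at any state, as in the additional runs used by SPA.

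A \emph{policy} is a map $\pi:S\to\{0,\dots,K\}$. Its expected total discounted reward is $V_\pi$, and $V^*=\max_\pi V_\pi$. The \emph{objective} is to find, with few calls, a policy that is $\eps$-optimal:
\[
V_\pi(x)\ge V^*(x)-\eps\quad\text{for all }x\in S.
\]
Throughout, $0<\eps\le T$, and $\alpha\in(0,1)$ is the permitted failure probability. The notation $\Ot$ hides factors polylogarithmic in $|S|$, $K$, $T$, $1/\eps$, and $1/\alpha$.

A \emph{control limit policy} is a nondecreasing policy. By Dilworth (1950), a partial order of width $w$ can be partitioned into $w$ chains. We fix such a partition. A control limit policy is then specified by $wK$ limits, $K$ on each chain. For example, a scalar health state together with one of $m$ unordered organ types has $w=m$.

\section{CONTROL LIMIT POLICY}\label{sec:cl}
Let $\M$ be the set of nonincreasing real functions on $S$.

\begin{assumption}\label{a1}
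For every action $a$, we have $g_a\in\M$, and $P_au\in\M$ whenever $u\in\M$.
\end{assumption}

The condition on $P_a$ is the increasing failure rate (IFR) property: a worse state today leads to a stochastically worse state tomorrow.

\begin{assumption}\label{a2}
For $a=1,\dots,K$, we have $g_{a-1}-g_a\in\M$, and $P_{a-1}u-P_au\in\M$ whenever $u\in\M$.
\end{assumption}

Assumption~\ref{a2} says that a stronger intervention becomes relatively more attractive as the state worsens. The two assumptions are the usual conditions for a control limit policy to be optimal.

We will use the fact that this structure survives smoothing. For $\tau>0$, set $V_0=0$ and, for $t\ge1$,
\begin{equation}\label{soft}
Q_t(x,a)=g_a(x)+\lambda P_aV_{t-1}(x),\qquad
V_t(x)=\tau\log\sum_a e^{Q_t(x,a)/\tau}.
\end{equation}
These functions appear only in the analysis. In the next definition we also allow \emph{forced} states, where only action $0$ is available and the sum in \eqref{soft} has one term.

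\begin{definition}\label{def:chain}
An MDP has a \emph{$(w,n)$ chain structure} if its unforced states are partitioned into at most $w$ known sequences, each of length at most $n$, with the following property. For all $\tau>0$, $t\ge1$, and $a<a'$, the difference $Q_t(\cdot,a')-Q_t(\cdot,a)$ is nondecreasing along each sequence.
\end{definition}

\begin{lemma}\label{lem:struct}
Under Assumptions~\ref{a1} and \ref{a2}, $V_t\in\M$, and $Q_t(\cdot,a')-Q_t(\cdot,a)$ is nondecreasing on $S$ for $a<a'$. In particular, the MDP has a $(w,|S|)$ chain structure.
\end{lemma}
\begin{proof}
Suppose $V_{t-1}\in\M$. Assumption~\ref{a2} gives the statement about differences. Assumption~\ref{a1} gives $Q_t(\cdot,a)\in\M$ for each $a$. The formula for $V_t$ is increasing in each $Q_t(x,a)$, so $V_t\in\M$.
\end{proof}

\section{SIMULATION ALGORITHM}\label{sec:alg}
The basic measurement is the difference between two runs that start from the same state with different first actions. A difference of this kind is also the jump term in the SPA estimator. Here it drives a bisection instead of a gradient step.

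We first consider one chain. The following lemma finds a nearly best action at every state and estimates the loss from each competitive action. The errors in the queries may be adversarial.

\begin{lemma}\label{lem:search}
Let $M(i,a)$ be a matrix with fewer than $2^D$ rows and with columns $0,\dots,K$. Suppose $M(i,a')-M(i,a)$ is nondecreasing in $i$ for $a<a'$, and put $G(i,a)=\max_bM(i,b)-M(i,a)$. Let $\eta>0$, $\rho=2\eta(D+1)$, and let $J\ge1$ be an integer. There is a procedure that queries at most $10KJD$ entries and returns a nondecreasing map $\pi$ and integers $c(i,a)\in\{0,\dots,J\}$, stored as $O(KJ)$ breakpoints. If every answer has error at most $\eta$, then
\begin{itemize}
\item[(a)] $G(i,\pi(i))\le2\eta D$;
\item[(b)] $|G(i,a)-(c(i,a)+1)\rho|\le2\rho$ if $c(i,a)<J$, and $G(i,a)\ge(J-1)\rho$ if $c(i,a)=J$.
\end{itemize}
\end{lemma}
\begin{proof}
We construct $\pi$ recursively on a nonempty interval of rows and an interval $[l,r]$ of columns, starting with the whole matrix. If $l=r$, assign that column to all the rows. Otherwise query columns $l,\dots,r$ of the middle row $i_0$, and let $\pi(i_0)=b$ be a column with the largest answer. Recurse on the earlier rows with $[l,b]$ and on the later rows with $[b,r]$. The result is nondecreasing.

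At most $D$ levels of the recursion make queries. On one level the column intervals overlap only at endpoints, so that level makes at most $2K$ queries. For $i\le i_0$ and $b<a\le r$,
\[
M(i,a)-M(i,b)\le M(i_0,a)-M(i_0,b)\le2\eta.
\]
The same bound holds for $i\ge i_0$ and $l\le a<b$. Each level therefore lowers the best entry still available to a row by at most $2\eta$. This proves (a).

Now fix $a$ and consider the interval of rows on which $\pi(i)\ge a$. The function $f(i)=\max_{b\ge a}M(i,b)-M(i,a)$ is nondecreasing. By (a), on this interval,
\[
M(i,\pi(i))-M(i,a)\le f(i)\le G(i,a)\le M(i,\pi(i))-M(i,a)+2\eta D.
\]
Hence $f\le G(\cdot,a)\le f+\rho$, and two queries estimate $f(i)$ to within $\rho$.

For each $j=1,\dots,J$, bisect the interval by comparing these estimates with $j\rho$. After at most $D$ comparisons we have a cut. The row just before it, if any, had an estimate below $j\rho$. The row just after it, if any, had an estimate of at least $j\rho$. Since $f$ is nondecreasing, $f<(j+1)\rho$ everywhere before cut $j$, and $f\ge(j-1)\rho$ everywhere after it.

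Let $c=c(i,a)$ be the number of cuts before row $i$. If $c\ge1$, one of them has index $j\ge c$, so $f(i)\ge(c-1)\rho$. This bound is trivial for $c=0$. If $c<J$, some cut with index $j\le c+1$ lies after row $i$, so $f(i)<(c+2)\rho$. Together with $f\le G(\cdot,a)\le f+\rho$, these bounds give (b).

On the rows where $\pi(i)<a$, apply the same argument in reverse order to the nonincreasing function $\max_{b\le a}M(i,b)-M(i,a)$. The total number of queries is at most $2KD+4(K+1)JD\le10KJD$.
\end{proof}

Lemma~\ref{lem:search} turns an error $\eta$ into a larger error of order $\eta D$, so it cannot be iterated directly. The next lemma shows that the loss in smoothed value is quadratic in this error. Write $\Ent(p)=-\sum_ap_a\log p_a$ for the entropy of a distribution $p$.

\begin{lemma}\label{lem:quad}
Let $0<\rho\le\tau$ and $J=2+\lceil(\tau/\rho)\log(2K\tau^2/\rho^2)\rceil$. Given $q_0,\dots,q_K$, put $G_a=\max_bq_b-q_a$. Suppose the integers $c_a\le J$ satisfy
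\[
|G_a-(c_a+1)\rho|\le3\rho\ \text{ if }c_a<J,\qquad G_a\ge(J-2)\rho\ \text{ if }c_a=J.
\]
Let $\hat p_a$ be proportional to $e^{-c_a\rho/\tau}\mathbf 1\{c_a<J\}$. Then
\begin{equation}\label{quad}
0\le\tau\log\sum_ae^{q_a/\tau}-\sum_a\hat p_aq_a-\tau\Ent(\hat p)\le5\rho^2/\tau.
\end{equation}
\end{lemma}
\begin{proof}
Let $p_a\propto e^{q_a/\tau}$. The middle expression in \eqref{quad} equals $\tau\KL(\hat p\|p)$, where $\KL$ denotes relative entropy. The set $B=\{a:c_a<J\}$ contains every maximizer of $q$, because $J>2$. With $p'$ denoting $p$ conditioned on $B$,
\[
\KL(\hat p\|p)=\KL(\hat p\|p')-\log p(B),\qquad
-\log p(B)\le Ke^{-(J-2)\rho/\tau}\le\frac{\rho^2}{2\tau^2}.
\]
On $B$ we have $\hat p_a\propto p'_ae^{\xi_a}$, where $\xi_a=(G_a-(c_a+1)\rho)/\tau$ and $|\xi_a|\le3\rho/\tau$. Let $\psi(s)=\log\sum_{a\in B}p'_ae^{s\xi_a}$. Then $\psi''(s)$ is the variance of $\xi$ under a tilted law, so it is at most $9\rho^2/\tau^2$. Thus
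\[
\KL(\hat p\|p')=\psi'(1)-\psi(1)=\int_0^1s\,\psi''(s)\,ds\le\frac{9\rho^2}{2\tau^2}.
\]
Adding the two bounds proves the lemma.
\end{proof}

We can now describe the algorithm for an MDP with a $(w,n)$ chain structure. Set
\begin{equation}\label{par}
\tau=\frac{\eps}{4T\log(K+1)},\quad D=\lceil\log_2(n+1)\rceil,\quad
\rho=\frac{\tau}{20T(D+1)},\quad\eta=\frac{\rho}{2(D+1)}.
\end{equation}
Take $J$ from Lemma~\ref{lem:quad}, and let
\[
t_0=1+\lceil T\log(2T/\eps)\rceil,\qquad N_q=10wKJDt_0,\qquad
N_r=\lceil8T^2\eta^{-2}\log(2N_q/\alpha)\rceil.
\]
The algorithm builds randomized decision rules $\hat p_1,\dots,\hat p_{t_0}$ in this order. Stage $t$ has the following components.
\begin{itemize}
\item A \emph{run} from $(x,a)$ makes $t$ successive calls along one path. The first uses action $a$ at $x$. The call at step $k=1,\dots,t-1$ uses an action drawn from $\hat p_{t-k}(x_k)$, where $x_k$ is the current state, and $\tau\Ent(\hat p_{t-k}(x_k))$ is added to its reward. The run returns the discounted sum of the rewards.
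\item A \emph{query} of $Q_t(x,a)$ is answered by the average of $N_r$ new runs from $(x,a)$.
\item The procedure of Lemma~\ref{lem:search} is applied to $Q_t$ on each sequence. Its integers $c(x,a)$ define $\hat p_t(x)$ as in Lemma~\ref{lem:quad}. At a forced state, or if all these integers equal $J$, the rule chooses action $0$.
\end{itemize}
The output is the map $\pi$ produced by Lemma~\ref{lem:search} at stage $t_0$, with action $0$ at forced states.

\begin{theorem}\label{th:chain}
For an MDP with a $(w,n)$ chain structure, the algorithm makes $\Ot(wKT^9\eps^{-2})$ calls. Its output is nondecreasing along each sequence and is $\eps$-optimal with probability at least $1-\alpha$.
\end{theorem}
\begin{proof}
There are at most $N_q$ queries, each using at most $N_rt_0$ calls. Since $J=\Ot(T)$, $t_0=\Ot(T)$, and $\eta^{-1}=\Ot(T^2/\eps)$, the total is $\Ot(wKT^9\eps^{-2})$.

Define $U_0=0$ and
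\[
U_t(x)=\sum_a\hat p_t(a|x)\bigl(g_a(x)+\lambda P_aU_{t-1}(x)\bigr)+\tau\Ent(\hat p_t(x)).
\]
Conditional on all earlier queries, a stage-$t$ run from $(x,a)$ has mean $g_a(x)+\lambda P_aU_{t-1}(x)$. It takes values in $[0,2T]$, because $\tau\log(K+1)\le1$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ every answer is within $\eta/2$ of its conditional mean. We work on this event.

We claim that
\begin{equation}\label{inv}
0\le V_t(x)-U_t(x)\le\eta/2\quad\text{for all }x\in S\text{ and }0\le t\le t_0.
\end{equation}
This holds for $t=0$. If it holds for $t-1$, every stage-$t$ answer is within $\eta$ of the corresponding entry of $Q_t$. By Definition~\ref{def:chain}, Lemma~\ref{lem:search} applies to $Q_t$ on each sequence. Its conclusion (b) gives the hypothesis of Lemma~\ref{lem:quad} at every unforced state. Now
\[
V_t(x)-U_t(x)=\Bigl[V_t(x)-\sum_a\hat p_t(a|x)Q_t(x,a)-\tau\Ent(\hat p_t(x))\Bigr]
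+\lambda\sum_a\hat p_t(a|x)P_a(V_{t-1}-U_{t-1})(x).
\]
The bracket is zero at forced states. Elsewhere it lies in $[0,5\rho^2/\tau]$, and \eqref{par} gives $5\rho^2/\tau=(1-\lambda)\eta/2$. The last term lies in $[0,\lambda\eta/2]$. This proves \eqref{inv}.

Let $G(x,a)=\max_bQ_{t_0}(x,b)-Q_{t_0}(x,a)$. Conclusion (a) of Lemma~\ref{lem:search} gives $G(x,\pi(x))\le\rho$. We finish by showing that any policy $\sigma$ with
\begin{equation}\label{greedy}
G(x,\sigma(x))\le3\rho\quad\text{for all }x
\end{equation}
is $\eps$-optimal. The recursion \eqref{soft} is monotone and $V_1\ge0$, so $V_t$ increases with $t$. With $\kappa=\tau\log(K+1)+3\rho$, we obtain
\[
g_{\sigma(x)}(x)+\lambda P_{\sigma(x)}V_{t_0-1}(x)\ge V_{t_0}(x)-\kappa\ge V_{t_0-1}(x)-\kappa.
\]
Iterating this inequality gives $V_\sigma\ge V_{t_0-1}-T\kappa$, and $T\kappa\le\eps/2$ by \eqref{par}. Finally, \eqref{soft} dominates ordinary value iteration from zero. Hence $V_{t_0-1}\ge V^*-T\lambda^{t_0-1}\ge V^*-\eps/2$.
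\end{proof}

The algorithm never forms a table of values. Given the sequence and position of a state, each decision rule is evaluated from $O(KJ)$ breakpoints. The additional arithmetic is therefore $\Ot(KT)$ operations per call.

\begin{theorem}\label{th:main}
Let $S$ be a finite partial order of width $w$. Under Assumptions~\ref{a1} and \ref{a2}, an $\eps$-optimal control limit policy can be found with probability at least $1-\alpha$ using
\[
\Ot\left(\frac{wK}{(1-\lambda)^9\eps^2}\right)
\]
calls to the simulator.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:struct} and Theorem~\ref{th:chain} give a policy $\pi$ that is nondecreasing on each chain, with $G(x,\pi(x))\le\rho$. Define $\bar\pi(x)=\max_{z\le x}\pi(z)$, which is nondecreasing on $S$. Fix $x$, and choose $z\le x$ with $\pi(z)=\bar\pi(x)$. Since $\pi(z)\ge\pi(x)$, Lemma~\ref{lem:struct} yields
\[
Q_{t_0}(x,\pi(z))-Q_{t_0}(x,\pi(x))\ge Q_{t_0}(z,\pi(z))-Q_{t_0}(z,\pi(x))\ge-\rho.
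\]
Thus $G(x,\bar\pi(x))\le2\rho$, and $\bar\pi$ satisfies \eqref{greedy}.
\end{proof}

The slack in Lemma~\ref{lem:quad} and in \eqref{greedy} allows a continuous health state.

\begin{corollary}\label{cor:cont}
Let $S=H\times Y$, where $|Y|=m$ and $H$ is $[0,1]$, possibly with a greatest element $\dagger$ added. Order states with the same $y$ by $h$, and let states with different $y$ be incomparable. Suppose Assumptions~\ref{a1} and \ref{a2} hold, with $\M$ restricted to bounded measurable functions. Suppose also that $g_a(h,y)$ and $P_a(\cdot|h,y)$ are $L$-Lipschitz in $h\in[0,1]$, the latter in total variation, for a known $L\ge1$. Then Theorem~\ref{th:main} holds with $w=m$, and with $mL$ replacing $|S|$ in the logarithmic factors.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:struct} is unchanged. Since $0\le V_t\le2T$, each $Q_t$ is $3LT$-Lipschitz in $h\in[0,1]$. Choose the least $D$ such that $k=2^D-2\ge6LT/\rho$, where $\rho$ is given by \eqref{par} for this $D$. Then $D=O(\log(LT/\tau))$.

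For each $y$, apply Lemma~\ref{lem:search} to the grid $0,1/k,\dots,(k-1)/k$, followed by $\dagger$ if present. Simulate the true dynamics, but evaluate every decision rule after rounding $h$ down to the grid. Rounding changes each gap $\max_bQ_t(x,b)-Q_t(x,a)$ by at most $6LT/k\le\rho$. The hypothesis of Lemma~\ref{lem:quad} and condition \eqref{greedy} therefore hold at every state, and the proof of Theorem~\ref{th:chain} applies.
\end{proof}

\section{LOWER BOUNDS}\label{sec:low}
We now show that the dependence on $w$, $K$, and $\eps$ in Theorem~\ref{th:main} is optimal up to logarithms. In this section $\lambda\ge1/2$ and the rewards are known. Algorithms may be adaptive and randomized, and must succeed with probability at least $2/3$ on every MDP in the stated class. Put $\gamma=5\eps/T$.

All the bounds use one construction. Fix states $x^-<x^+$ and a function $p(x,a)\in[0,1]$ that is nonincreasing in $x$. With $\delta_x$ the point mass at $x$, define
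\begin{equation}\label{hard}
g_a(x)=\mathbf 1\{x\le x^-\},\qquad
P_a(\cdot|x)=\lambda\delta_x+(1-\lambda)\bigl[p(x,a)\delta_{x^-}+(1-p(x,a))\delta_{x^+}\bigr].
\end{equation}
This MDP satisfies Assumption~\ref{a1}, because $u(x^-)\ge u(x^+)$ for $u\in\M$. It also satisfies Assumption~\ref{a2} if $p(\cdot,a-1)-p(\cdot,a)$ is nonincreasing for each $a$.

\begin{lemma}\label{lem:hard}
In the MDP \eqref{hard}, the following statements hold.
\begin{itemize}
\item[(a)] A policy that always maximizes $p(x,\cdot)$ is optimal. A policy with $p(z,\pi(z))\le\max_ap(z,a)-\gamma$ at some state $z$ is not $\eps$-optimal.
\item[(b)] Raising $p(z,a)$ by $\gamma$ for every $a$, at one state $z$, raises $V^*(z)$ by more than $\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
Assumption~\ref{a1} gives $V^*\in\M$, so $\Delta=V^*(x^-)-V^*(x^+)\ge0$. The optimality equation is therefore
\begin{equation}\label{hardbell}
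(1-\lambda^2)V^*(x)=g_0(x)+\lambda(1-\lambda)\bigl[V^*(x^+)+\Delta\max_ap(x,a)\bigr].
\end{equation}
This proves the first statement in (a). Subtracting the equations at $x^-$ and $x^+$ gives $\Delta\ge1/(1-\lambda^2)$.

For the second statement, compare \eqref{hardbell} at $z$ with the equation for $V_\pi(z)$, using $V_\pi\le V^*$ at $x^-$ and $x^+$. We obtain
\[
V^*(z)-V_\pi(z)\ge\frac{\lambda(1-\lambda)\gamma\Delta}{1-\lambda^2}
\ge\frac{\lambda T\gamma}{(1+\lambda)^2}\ge\frac{2T\gamma}{9}>\eps.
\]
In (b), the new Bellman operator maps $V^*$ to a function that is at least $V^*$, so the new optimal value is at least $V^*$ everywhere. Comparing the two optimality equations at $z$ gives the same lower bound on the increase.
\end{proof}

We also use the standard change-of-measure inequality (Kaufmann et al.\ 2016, Lemma 1). The relative entropy between the laws of an algorithm's output in two models is at most the sum, over $(x,a)$, of the expected number of calls at $(x,a)$ in the first model times the relative entropy of one such call.

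Suppose two models \eqref{hard} differ only on a set $I$ of state-action pairs. Suppose that on $I$ the values of $p$ differ by at most $2\gamma$, and those of the second model lie in $[1/4,3/4]$. The relative entropy of Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. A call in $I$ thus has relative entropy at most $64\gamma^2/(3T)$. If the probability of some output event differs by at least $1/6$ between the models, Pinsker's inequality bounds the relative entropy of the outputs below by $1/18$. Hence, in the first model,
\begin{equation}\label{calls}
\mathbb E[\text{number of calls in }I]\ge\frac{T}{384\gamma^2}\ge\frac{T^3}{10^4\eps^2}.
\end{equation}

\begin{theorem}\label{th:low}
Let $S$ be any finite partial order of width $w$ that contains two distinct comparable states. Let $\lambda\ge1/2$ and $\eps\le T/(20(K+1))$. Any algorithm that finds an $\eps$-optimal policy under Assumptions~\ref{a1} and \ref{a2} makes at least $10^{-4}wKT^3\eps^{-2}$ calls in expectation on some such MDP.
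\end{theorem}
\begin{proof}
Let $Z$ be a set of $w$ pairwise incomparable states. Every other state lies either below or above some element of $Z$, but not both. Define
\[
p(x,a)=\begin{cases}
\frac12+2\gamma(K+1-a)&x\text{ below }Z,\\
\frac12+\gamma\mathbf 1\{a=0\}&x\in Z,\\
\frac12-2\gamma(K-a)&x\text{ above }Z.
\end{cases}
\]
These are probabilities because $\gamma\le1/(4(K+1))$. For $z\in Z$ and $a\ge1$, form an alternative model by raising $p(z,a)$ to $\frac12+2\gamma\le\frac34$.

In all these models $p$ is nonincreasing in $x$. The difference between its values at two consecutive actions, the lower action first, equals $2\gamma$ below $Z$, lies in $[-2\gamma,2\gamma]$ on $Z$, and equals $-2\gamma$ above $Z$. Both assumptions therefore hold.

By Lemma~\ref{lem:hard}(a), the event $\{\pi(z)=a\}$ has probability at most $1/3$ in the original model and at least $2/3$ in the alternative. Apply \eqref{calls} with $I=\{(z,a)\}$ and sum over the $wK$ pairs.
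\end{proof}

For the grid $\{1,\dots,k\}^d$ with the product order, $k^{d-1}/d\le w\le k^{d-1}$. The upper bound comes from lines parallel to one axis, and the lower bound from the largest level set of the coordinate sum. For fixed $d$, $K$, and $\lambda\ge1/2$, and small $\eps$, the minimax cost is therefore $k^{d-1}\eps^{-2}$ up to logarithms.

The next result shows that knowing a control limit to be optimal does not by itself give this rate. It also shows that the optimal policy can be cheaper to find than the optimal value function.

\begin{theorem}\label{th:sep}
Let $\lambda\ge1/2$, $K=1$, and $S=\{1,\dots,n\}$, where $2\le n\le T/(20\eps)$. Each of the following tasks needs at least $10^{-4}nT^3\eps^{-2}$ expected calls in the worst case:
\begin{itemize}
\item[(a)] finding an $\eps$-optimal policy, given only that Assumption~\ref{a1} holds and that some control limit policy is optimal;
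\item[(b)] estimating $V^*$ to within $\eps/2$ at every state, under Assumptions~\ref{a1} and \ref{a2}.
\end{itemize}
\end{theorem}
\begin{proof}
Start from $p(x,a)=\frac12-\gamma x$. Raising its values at one state by $\gamma$ keeps it nonincreasing and in $[1/4,1/2]$.

For (a), fix $z$ and choose an action $a$ that the algorithm assigns to $z$ with probability at most $1/2$ in the original model. Raise only $p(z,a)$ by $\gamma$. By Lemma~\ref{lem:hard}(a), the constant policy $a$ is optimal in the new model, and the algorithm must assign $a$ to $z$ with probability at least $2/3$.

For (b), raise both $p(z,0)$ and $p(z,1)$ by $\gamma$, which preserves both assumptions. By Lemma~\ref{lem:hard}(b), no estimate at $z$ is acceptable in both models.

In each case \eqref{calls} applies to the calls at $z$. Summing over $z$ proves the theorem.
\end{proof}

With $n=\lfloor T/(20\eps)\rfloor$, both tasks cost at least order $T^4\eps^{-3}$. Under both assumptions, Theorem~\ref{th:main} finds the control limit with $\Ot(T^9\eps^{-2})$ calls.

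\section{EXAMPLES}\label{sec:ex}
\subsection{Organ Acceptance with Changing Offers}
Let $h$ be a scalar health state, with death $\dagger$ as the worst and absorbing state. Let the offer $y$ follow a Markov chain on $m$ types, with transition probabilities that do not depend on $h$. Given the current and next offers, assume the health transition is IFR. Waiting earns $c(h,y)$, and transplantation earns $r(h,y)$ and ends the process. Both functions are known, take values in $[0,R]$, and vanish at death. A type with $r=0$ represents a period with no organ. Assume that the benefit of waiting one period,
\[
\ell(h,y)=c(h,y)+\lambda\,\mathbb E[r(h',y')\mid h,y]-r(h,y),
\]
is nonincreasing in $h$ over the living states.

Let action $0$ be waiting, with simulated reward $c(h,y)+\lambda r(h',y')-r(h,y)$ at living states and $-R$ at death. Let action $1$ have reward $0$ and move to $(\dagger,y)$. We may always use action $1$ at death, since this only raises values. By telescoping, the value of such a policy is its original value minus $r$. Assumptions~\ref{a1} and \ref{a2} hold, because $g_0\in\M$, $P_0$ preserves $\M$, and $g_1$ and $P_1$ do not depend on $h$.

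After rescaling rewards to $[0,1]$, Theorem~\ref{th:main} gives an $\eps$-optimal set of $m$ control limits with $\Ot(mR^2T^9\eps^{-2})$ calls, for $\eps\le RT$. The number of health levels enters only logarithmically. Corollary~\ref{cor:cont} gives the same bound for a continuous health state with Lipschitz data.

For a single offer type, the conditions of Ren, Fu, and Marcus (2026) imply our assumption on $\ell$. Take living states $h_1<h_2$. Let $\nu$ be the transition law from $h_1$ minus that from $h_2$, restricted to living states, and let $\bar\nu$ be its total mass. On living states, write
\[
r=r(h_2)+(r-r(h_2))^+-(r(h_2)-r)^+.
\]
The first positive part has a nonnegative $\nu$-integral by the IFR property. The second has a nonpositive integral by their Assumption 4, which is needed only for tails beyond $h_2$. Thus $\int r\,d\nu\ge r(h_2)\bar\nu$. Their Assumption 5 gives $r(h_1)-r(h_2)\le\lambda r(h_2)\bar\nu$. Since their $c$ is nonincreasing, $\ell(h_1)\ge\ell(h_2)$.

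\subsection{Admission and Service Control in Tandem Queues}
Theorem~\ref{th:chain} also applies to models whose thresholds come from concavity, such as those of Weber and Stidham (1987). Consider $d$ queues in series with contents $q_j\in\{0,\dots,B\}$. In each period an event $i\in\{0,\dots,d\}$ is drawn independently from a fixed, unknown distribution. Event $0$ is an arrival, and event $i\ge1$ is a service completion at queue $i$. After seeing the event, the controller executes it ($a=1$) or not ($a=0$). The state $(q,i)$ is forced if execution is infeasible. The reward is $\sum_jc_j(q_j)+k_ia$, where each $c_j$ is concave, and is scaled to lie in $[0,1]$.

Following Glasserman and Yao (1994), describe the queues by event counts $z\in\mathbb Z^{d+1}$, with $q_j=z_{j-1}-z_j$. The feasible counts form a sublattice $\Gamma$, and event $i$ adds the unit vector $e_i$. Let $v_t(z)$ be the average of $V_t(q,i)$ over the event $i$. It is unchanged by adding the all-ones vector $\mathbf e$ to $z$.

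We show by induction that $v_t$ is supermodular on $\Gamma$. Let $z^s$ denote $z$ with its $i$th coordinate replaced by $s$. If $v_{t-1}$ is supermodular, then
\[
F(z,s)=\mathbf 1\{z\in\Gamma,\ z^s\in\Gamma,\ s-z_i\in\{0,1\}\}
\exp\bigl((k_i(s-z_i)+\lambda v_{t-1}(z^s))/\tau\bigr)
\]
is log-supermodular, meaning that $F(u)F(u')\le F(u\vee u')F(u\wedge u')$. Summing over one coordinate preserves this property (Karlin and Rinott 1980). Hence $\tau\log\sum_sF(z,s)$ is supermodular on $\Gamma$. So is each $c_j(z_{j-1}-z_j)$. Adding these terms and averaging over $i$ completes the induction.

Supermodularity at the pair $z+e_i$, $z+\mathbf e-e_i$ gives $v_t(z+e_i)+v_t(z-e_i)\le2v_t(z)$ whenever $z$ and $z\pm e_i$ are feasible. The difference between the two action values at $(q,i)$ is $k_i+\lambda(v_{t-1}(z+e_i)-v_{t-1}(z))$, so it is monotone on each line in direction $e_i$. For each event there are at most $2(B+1)^{d-1}$ such lines in the space of queue contents. Theorem~\ref{th:chain} therefore finds $\eps$-optimal switching thresholds with $\Ot(d(B+1)^{d-1}T^9\eps^{-2})$ calls. For one queue, the cost is polylogarithmic in the buffer size.

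\section{SUMMARY AND FUTURE RESEARCH}\label{sec:sum}
Under the classical conditions for monotone policies, with a fixed discount factor $\lambda\ge1/2$ and small $\eps$, the simulation cost of optimizing a finite ordered MDP is $wK/\eps^2$ up to logarithms. This is the cost of estimating one mean to accuracy $\eps$ for each control limit. The upper bound extends to a continuous scalar state with Lipschitz data and to the tandem queues of Section~\ref{sec:ex}.

We have not determined the dependence on the horizon. Our upper and lower bounds contain $T^9$ and $T^3$, respectively, and the constants in the algorithm are not tuned for practical use. It is also open whether increasing differences of the optimal action values alone, without the smoothed iterates in Definition~\ref{def:chain}, give the same cost. Finally, the algorithm restarts the simulator at chosen states. The corresponding question for nominal sample paths remains open.

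\section*{REFERENCES}
{\footnotesize
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Aggarwal, A., M. Klawe, S. Moran, P. Shor, and R. Wilber. 1987. ``Geometric Applications of a Matrix-Searching Algorithm''. \emph{Algorithmica} 2:195--208.
\item Alagoz, O., L. M. Maillart, A. J. Schaefer, and M. S. Roberts. 2004. ``The Optimal Timing of Living-Donor Liver Transplantation''. \emph{Management Science} 50(10):1420--1430.
\item Azar, M. G., R. Munos, and H. J. Kappen. 2013. ``Minimax PAC Bounds on the Sample Complexity of Reinforcement Learning with a Generative Model''. \emph{Machine Learning} 91(3):325--349.
\item Bagnell, J. A., S. Kakade, A. Y. Ng, and J. Schneider. 2003. ``Policy Search by Dynamic Programming''. \emph{Advances in Neural Information Processing Systems} 16.
\item B\"auerle, N., and F. D\"ottling. 2026. ``Optimality of Threshold Policies for Heat Storage Optimization and a Policy Gradient Algorithm''. arXiv:2610.37853.
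\item Belomestny, D. 2026. ``The Cost of Solving a Discounted Bellman Equation at One State''. arXiv:2612.24076.
\item Bhandari, J., and D. Russo. 2024. ``Global Optimality Guarantees for Policy Gradient Methods''. \emph{Operations Research} 72(5). arXiv:1906.01786.
\item Dilworth, R. P. 1950. ``A Decomposition Theorem for Partially Ordered Sets''. \emph{Annals of Mathematics} 51(1):161--166.
\item Glasserman, P., and D. D. Yao. 1994. ``Monotone Optimal Control of Permutable GSMPs''. \emph{Mathematics of Operations Research} 19(2):449--476.
\item Grill, J.-B., O. Darwiche Domingues, P. M\'enard, R. Munos, and M. Valko. 2019. ``Planning in Entropy-Regularized Markov Decision Processes and Games''. \emph{Advances in Neural Information Processing Systems} 32.
\item Halman, N. 2020. ``Provably Near-Optimal Approximation Schemes for Implicit Stochastic and Sample-Based Dynamic Programs''. \emph{INFORMS Journal on Computing} 32(4):1157--1181.
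\item Halman, N., D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. 2014. ``Fully Polynomial Time Approximation Schemes for Stochastic Dynamic Programs''. \emph{SIAM Journal on Discrete Mathematics} 28(4):1725--1796.
\item Jiang, D. R., and W. B. Powell. 2015. ``An Approximate Dynamic Programming Algorithm for Monotone Value Functions''. \emph{Operations Research} 63(6):1489--1511.
\item Karlin, S., and Y. Rinott. 1980. ``Classes of Orderings of Measures and Related Correlation Inequalities. I. Multivariate Totally Positive Distributions''. \emph{Journal of Multivariate Analysis} 10(4):467--498.
\item Kaufmann, E., O. Capp\'e, and A. Garivier. 2016. ``On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models''. \emph{Journal of Machine Learning Research} 17(1):1--42.
\item Li, G., Y. Wei, Y. Chi, and Y. Chen. 2024. ``Breaking the Sample Size Barrier in Model-Based Reinforcement Learning with a Generative Model''. \emph{Operations Research} 72(1):203--221.
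\item Puterman, M. L. 1994. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. New York: Wiley.
\item Ren, X., M. C. Fu, and S. I. Marcus. 2026. ``Sensitivity Analysis for Stopping Criteria with Application to Organ Transplantations''. arXiv:2604.02227.
\item Roy, A., V. Borkar, A. Karandikar, and P. Chaporkar. 2022. ``Online Reinforcement Learning of Optimal Threshold Policies for Markov Decision Processes''. \emph{IEEE Transactions on Automatic Control} 67(7). arXiv:1912.10325.
\item Serfozo, R. F. 1976. ``Monotone Optimal Policies for Markov Decision Processes''. \emph{Mathematical Programming Study} 6:202--215.
\item Weber, R. R., and S. Stidham. 1987. ``Optimal Control of Service Rates in Networks of Queues''. \emph{Advances in Applied Probability} 19(1):202--218.
\end{list}}

\end{document}
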